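# Bandit Meta-Learning without Gaps, Boundaries or Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner that faces many tasks should pay less when the same arms keep being optimal. For adversarial tasks, the known bounds in terms of the entropy of the true optimal arms require a gap between the two best arms of every task. We remove this assumption and determine the right dependence on the optimal arms. If tasks have length $H$ and their optimal arms have frequencies $p_1\ge p_2\ge\cdots$, the long-run regret per task is $\sum_{i\ge2}\min\{p_iH,\sqrt{p_iH}\}$, up to logarithmic factors and an additive logarithmic term.

The upper bound follows from a stronger result that needs no task boundaries. Against an oblivious adversary, one algorithm that knows only the number of arms and the horizon is nearly minimax optimal for every switching profile simultaneously. A profile specifies how often the comparator returns to each of its arms. The algorithm, in which each collected arm pays for its own future exploration, loosely resembles the policy collection-elimination method of Ye et al. (2023).

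## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly picks one of $K$ arms and sees only that arm's reward. In applications such as recommendation and routing the best arm changes over time, but it is often an arm that has been best before. A learner that treats each change as a new problem pays for all $K$ arms every time. Over $N$ tasks of length $H$, this costs order $\sqrt{KH}$ per task.

With full information, recurrence is well understood. The learner sees which experts did well and keeps extra weight on them (Bousquet and Warmuth, 2002). Under bandit feedback, a learner can have small regret on a task and never find out which arm was best. Khodak et al. (2023) therefore bound the regret per task by the Tsallis entropy of the learner's *estimated* optimal arms. To pass to the true optimal arms, they assume a gap in every task, so that these arms can be identified. This leaves a basic question: *can a bandit learner adapt to the frequencies of the true optimal arms when it cannot identify them?*

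The problem is harder when task boundaries are hidden. The learner then does not know when the best arm changes, how often it changes, or how many arms recur. Each of these affects how much it should explore. *Can one algorithm match the learner that is tuned to the pattern of recurrence, whatever that pattern is?*

Our problem is motivated by the policy collection-elimination algorithm of Ye et al. (2023), designed for pre-training on i.i.d. reinforcement learning tasks. It never identifies the environment. It greedily collects policies, each step covering a fraction of the tasks still uncovered, and later eliminates candidates using only their returns. Its regret depends on the size of the collection. Avoiding identification is what our problem calls for, but we have no training stage, no task distribution and no stationary values to test against. We show how to collect and eliminate online without them.

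**Main contributions.** We answer both questions positively for oblivious adversaries.

- **One bound for all comparators.** Our algorithm, Online Collection-Elimination (OCE), takes only $K$ and the horizon $T$ as input. Split the constant segments of any comparator into $m$ groups, each using one arm, where group $k$ has $s_k$ segments within a window of $L_k$ rounds. The expected regret is
$$\tilde O\Big(\sqrt{mKT}+\sum_k\sqrt{s_kL_k}\Big).$$
Thus $K$ enters only the cost of discovering an arm, and not the cost of returning to it.

- **Optimality for every profile.** For comparators that use $n$ arms on at most $s_1\ge\dots\ge s_n$ segments, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{nKT}+\sum_{r\ge2}\sqrt{s_rT}\})$. OCE attains it for all profiles at once.

- **Meta-learning without a gap.** If the true optimal arms have histogram $p$ with support size $n$, the regret per task is $\tilde O(\sum_{i\ge2}\min\{p_iH,\sqrt{p_iH}\}+\sqrt{nKH/N})$. The first term is necessary for every $p$. It is at most a constant times the Tsallis-entropy rate, and can be smaller by a factor of order $\sqrt K$.

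## 2 Related Works

**Bandit Meta-Learning.** The closest work is Khodak et al. (2023); see also Osadchiy et al. (2022). Under a gap assumption, their leading term is $2\min_{\beta\in(0,1]}\sqrt{\mathcal E_\beta(p)K^\beta H/\beta}$, where $\mathcal E_\beta$ is the Tsallis entropy. Their constants are much better than ours, and their adversary may adapt between tasks. We need neither a gap nor task boundaries.

Azizi et al. (2022) compete with the best $n$ arms, for known $n$, at regret $\tilde O(n\sqrt{nH}+H(n^4K/N)^{1/3})$ per task. They improve this for stochastic tasks whose optimal arms can be identified. They also treat $S$ stochastic tasks with hidden boundaries, for known $S$, and ask whether the factor $n$ between their term $n\sqrt{nST}$ and the lower bound $\sqrt{nST}$ can be closed. Corollary 4.2 closes it without knowledge of $n$ or $S$.

**Switching Regret and Long-Term Memory.** With $S$ known, Exp3.S has regret $\tilde O(\sqrt{SKT})$ against comparators with $S$ segments (Auer et al., 2002). With $S$ unknown, this rate is impossible against adaptive adversaries (Marinov and Zimmert, 2021), so our main theorem needs obliviousness. Zhang (2026) attains the rate for unknown $S$ against oblivious adversaries. That bound does not improve under recurrence, and ours contains it up to logarithmic factors. Zheng et al. (2019) exploit recurrence when the losses are sparse. For constant sparsity and constant $n$, their regret is of order $S^{1/3}T^{2/3}+K^3\log T$.

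**Algorithmic Ingredients.** We borrow several ideas.

- Paying for exploration with negative regret appears in Agarwal et al. (2017). Zhang (2026) raises a learning rate when challengers outperform a main learner.
- Stacked learners that imitate greedy covering appear in Streeter and Golovin (2008).
- Weights that decay inversely with age appear in Bousquet and Warmuth (2002).
- Our tokens resemble the birth-and-death urn of Ivanova et al. (2000). We analyze them by the generating-function method that goes back to Kendall (1948).
- The lower bound in Section 5 uses the trade-off behind the Pareto regret frontier of Lattimore (2015).

## 3 Preliminary and Framework

**Notations.** We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $|Y|=\sum_iY_i$ for a vector of counts. The point mass on arm $i$ is $e_i$. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $\tilde O,\tilde\Theta$ hide powers of $\log T$.

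### 3.1 Adversarial Bandits

Let $2\le K\le T$. Reward vectors $g_1,\dots,g_T\in[0,1]^K$ are fixed before play. In round $t$ the learner plays $A_t$ and observes $g_t(A_t)$. Its regret against a comparator $u\in[K]^T$ is
$$\operatorname{Reg}(u)=\mathbb E\sum_{t=1}^T\big(g_t(u_t)-g_t(A_t)\big).$$
The comparator may depend on the whole reward table.

The model includes episodic reinforcement learning with $K$ candidate policies and returns in $[0,1]$. A round is then an episode, and both transitions and rewards may change obliviously between episodes.

### 3.2 Recurrence Formulation

A *segment* of $u$ is a maximal interval on which $u$ is constant.

**Definition 3.1.** A *grouping* of $u$ partitions its segments into groups $1,\dots,m$ so that $u$ uses one arm on each group. Different groups may use the same arm. Let $s_k$ be the number of segments in group $k$. Its *window* is the smallest interval containing them, and $L_k$ is the length of that window. The complexity of $u$ is
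$$\mathcal C(u)=\min_{\text{groupings}}\Big\{\sqrt{mKT}+\sum_{k=1}^m\sqrt{s_kL_k}\Big\}.$$

**Without Task Boundaries.** A *profile* is a sequence of integers $\mathbf s=(s_1\ge\dots\ge s_n\ge1)$ with $n\le K$. The class $\mathcal U(\mathbf s)$ contains every comparator that, after relabeling the arms, uses only arms in $[n]$ and uses arm $r$ on at most $s_r$ segments. Put
$$\Psi(\mathbf s)=\sqrt{nKT}+\sum_{r=2}^n\sqrt{s_rT}.$$

**With Task Boundaries.** Here $T=NH$, and the rounds form $N$ tasks of length $H$. The comparator uses one arm per task, for instance a best arm of that task in hindsight. Let $p_1\ge\dots\ge p_K$ be the fractions of tasks assigned to the arms. Put
$$\psi(x)=\min\{x,\sqrt x\},\qquad \Phi_H(p)=\sum_{i\ge2}\psi(p_iH).$$

## 4 Results for the Setting without Task Boundaries

### 4.1 Algorithm

The design has to overcome two obstacles. First, we cannot tell whether an arm is optimal. We therefore ask only whether it improves on a baseline, and we stack learners so that each removes a fraction of the regret left by the one below. This resembles greedy covering. Second, we do not know how much exploration is affordable. Beyond an allowance of order $\sqrt{KT}$, we spend only what earlier exploration has earned.

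The basic component is a *cell*, which holds tokens labeled by arms. Fix $d=\lceil32\log_2T\rceil$. A cell of integer size $R\ge1$ uses
$$\eta=\frac1{16R},\qquad \varphi(y)=\mathbb I[y\ge R]\,\min\Big\{1,\Big(\frac y{2R}\Big)^d\Big\}.$$
It keeps a list $\mathcal W$ of pairs (time, collected arm), where time counts the calls to this cell. On its $t$-th call, its seeding probabilities are
$$\lambda_t(i)=\frac{\min\{1,\sqrt{K/t}\}}{8K}+\frac R{8d}\Bigg(\frac{|\mathcal W|}{Kt}+\sum_{t':(t',i)\in\mathcal W}\frac1{t-t'+R}\Bigg).\tag{1}$$

> **Algorithm 1: Cell of size $R$**
>
> Start with token counts $Y=0\in\mathbb N^K$ and $\mathcal W=\emptyset$. On call $t$, receive a baseline distribution $Q_t$ over the arms.
>
> 1. Draw one of the following mutually exclusive events.
>    - *Seed*, with probability $\lambda_t(i)$ for each arm $i$: add a token of arm $i$ and play from $Q_t$.
>    - *Birth trial*, with probability $\eta$ for each token: play its arm, observe the reward $x$, and duplicate the token with probability $x$.
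>    - *Elimination trial*, with probability $\eta$ for each token: play from $Q_t$, observe the reward $x$, and delete the token with probability $x$.
>    - Otherwise, play from $Q_t$.
> 2. With probability $\varphi(|Y|)$, make a *collection*: choose a uniformly random token, append $(t,\text{its arm})$ to $\mathcal W$, and reset $Y=0$.

Lemma A.1 checks that these probabilities are valid. A cell with baseline $Q$ and tokens $Y$ plays from the distribution
$$Q+\eta\sum_iY_i(e_i-Q).\tag{2}$$

**Elimination.** Tokens of arms worse than the baseline tend to disappear, and tokens of better arms multiply. The expected number of births minus deletions is exactly the expected gain over the baseline. In this accounting a seed costs one unit of reward, and a collection certifies at least $R$ units.

**Collection.** By (1), part of each certified gain is spent on seeding all arms, and part on seeding the collected arm. The second part decays inversely with age, so it serves every window length at once.

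> **Algorithm 2: OCE (Online Collection-Elimination)**
>
> Set $\alpha=2^{-25}/d^2$, $\vartheta=1-\alpha/2$ and $\Lambda=\lceil(2/\alpha)\ln T\rceil$. Set $q_0=\vartheta^\Lambda$ and $q_j=(1-\vartheta)\vartheta^{\Lambda-j}$ for $j\in[\Lambda]$. Each level $j\in[\Lambda]$ has $d$ cells, of sizes $1,2,4,\dots,2^{d-1}$. Every cell has its own independent randomness. In round $t$:
>
> 1. Let $P^0_t$ be uniform on $[K]$. For $j=1,\dots,\Lambda$, let $P^j_t$ be the average of (2) over the cells of level $j$, with $Q=P^{j-1}_t$.
> 2. Draw an independent label. It is $0$ with probability $q_0$, and it is any given cell of level $j$ with probability $q_j/d$.
> 3. If the label is $0$, play from $P_t^0$. Otherwise call the chosen cell, of level $j$, with baseline $P^{j-1}_t$. No other cell is updated.

There are $O(\log^4T)$ cells, and the running time is polynomial in $K$ and $T$.

### 4.2 Regret Upper Bound

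**Theorem 4.1.** For every reward table and every comparator $u$, Algorithm 2 satisfies
$$\operatorname{Reg}(u)\le C\log^5(T)\,\mathcal C(u).$$

The proof is in Appendix A. Its central step concerns an interval on which arm $i$ beats the baseline by about $Rd$. Either the cell makes some collection with constant probability, or it collects $i$ with probability at least proportional to the seeding rate of $i$. In the first case we earn reward, whichever arm is collected. In the second case the seeding rate of $i$ tends to grow, until the first case applies. Ties therefore do no harm, and no gap is needed.

**Corollary 4.2.** Algorithm 2 has the following guarantees simultaneously.

1. For every profile $\mathbf s$ and every $u\in\mathcal U(\mathbf s)$, the regret is $\tilde O(\min\{T,\Psi(\mathbf s)\})$.
2. Suppose $u$ has $S$ segments and a grouping into $m$ groups such that each round lies in at most $n$ windows. Then the regret is $\tilde O(\sqrt{(mK+nS)T})$. In particular, it is $\tilde O(\sqrt{n(K+S)T})$ if $u$ uses at most $n$ arms.

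*Proof.* For part 1, group the segments by arm. Arm 1 has at most $1+\sum_{r\ge2}s_r$ segments, so $\mathcal C(u)\le2\Psi(\mathbf s)$. For part 2, apply Cauchy–Schwarz with $\sum_ks_k=S$ and $\sum_kL_k\le nT$. ∎

The number of distinct arms can be a poor summary of a comparator. Suppose two arms alternate $K^2$ times and every other arm appears once. The worst-case rate for this number of segments and arms is $K^{3/2}\sqrt T$, while part 1 gives $K\sqrt T$. Part 2 also lets the set of recurring arms drift through all $K$ arms over time.

### 4.3 Regret Lower Bound

Knowing the profile in advance saves at most logarithmic factors. Appendix B proves the following.

**Theorem 4.3.** For every profile $\mathbf s$ of length $n$ and every learner, which may know $\mathbf s$, there are a reward table and a comparator $u\in\mathcal U(\mathbf s)$ with
$$\operatorname{Reg}(u)\ge\frac{c\,\min\{T,\Psi(\mathbf s)\}}{1+\ln n}.$$

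## 5 Results for the Setting with Task Boundaries

We now turn to meta-learning. The proofs for this section are in Appendix C.

**Theorem 5.1.** Consider any $N$ adversarial tasks of length $H$. Let $u$ use one arm per task, with histogram $p$ supported on $n$ arms. Algorithm 2 satisfies
$$\frac{\operatorname{Reg}(u)}N\le C\log^5(NH)\Big(\Phi_H(p)+\sqrt{\frac{nKH}N}\Big).$$
If it is restarted every $K^2H$ tasks, then
$$\frac{\operatorname{Reg}(u)}N\le C\log^5(KH)\Big(\Phi_H(p)+\sqrt{\frac{nKH}N}+1\Big).$$

The theorem applies to the true best arms of the tasks, with ties broken in the most favorable way. Its leading term is necessary for each histogram, even for i.i.d. tasks from a known distribution.

**Theorem 5.2.** For every $H$ and every probability vector $p$, there is a distribution over Bernoulli bandit tasks with two properties. The arm with the largest mean has law $p$. On i.i.d. tasks from this distribution, every learner has expected regret at least $\Phi_H(p)/64$ per task against that arm.

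To compare with Khodak et al. (2023), let $\mathcal E_\beta(p)=(\sum_ip_i^\beta-1)/(1-\beta)$, with the Shannon entropy as its value at $\beta=1$.

**Proposition 5.3.** For every $\beta\in(0,1]$, we have $\Phi_H(p)\le\sqrt{2\mathcal E_\beta(p)K^\beta H}$. For $p=(1-1/K,1/K,0,\dots,0)$, the left side is at most $\sqrt{H/K}$, while the right side is at least $\sqrt H$ for every $\beta$.

So the Tsallis-entropy rate holds for the true optimal arms without a gap, up to logarithmic factors. It is not the optimal rate in general.

## 6 Conclusion and Future Work

A bandit learner can exploit recurring arms without identifying them and without knowing how they recur. It suffices to collect arms that improve on a baseline and to reinvest their gains in exploration. One such algorithm is nearly optimal for every switching profile, and has a nearly optimal leading term for every histogram of optimal arms.

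Our guarantees hold in expectation and against an oblivious adversary. The constants and the factor $\log^5T$ are too large for practical use. It remains open to find the exact logarithmic price of adaptation, and to extend Theorem 5.1 to adversaries that adapt between tasks.

## References

- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. Corralling a band of bandit algorithms. *COLT*, 2017.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- Bousquet, O. and Warmuth, M. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- Ivanova, A., Rosenberger, W., Durham, S., and Flournoy, N. A birth and death urn for randomized clinical trials: asymptotic methods. *Sankhyā B*, 2000.
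- Kendall, D. On the generalized "birth-and-death" process. *Annals of Mathematical Statistics*, 1948.
- Khodak, M., Osadchiy, I., Harris, K., Balcan, M.-F., Levy, K., Meir, R., and Wu, Z. S. Meta-learning adversarial bandit algorithms. *NeurIPS*, 2023.
- Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- Osadchiy, I., Levy, K., and Meir, R. Online meta-learning in adversarial multi-armed bandits. arXiv:2205.15921, 2022.
- Streeter, M. and Golovin, D. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- Ye, H., Chen, X., Wang, L., and Du, S. S. On the power of pre-training for generalization in RL: provable benefits and hardness. *ICML*, 2023.
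- Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- Zheng, K., Luo, H., Diakonikolas, I., and Wang, L. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## A Omitted Proof for Theorem 4.1

### A.1 Notations and Main Lemmas

The choice of $d$ gives
$$d\ge32,\qquad d\ge2+\ln T,\qquad 2^d\ge64dT^2.\tag{3}$$

The three lemmas below concern one cell of size $R$ that is called $\tau\le T$ times. Time is the cell's own clock, and the rewards $g_t$ and baselines $Q_t$ are deterministic. Let $b_t=\langle Q_t,g_t\rangle$, let $W$ be the total number of collections, and define
$$\mathrm{Gain}=\mathbb E\sum_{t=1}^\tau\big(g_t(A_t)-b_t\big).$$

**Lemma A.1 (Accounting).** In every call, the seeds have total probability at most $1/4$, and so do the trials. Moreover,
$$\mathrm{Gain}\ge\tfrac34R\,\mathbb EW-\tfrac14\sqrt{K\tau}.$$

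An interval $I$ is a *unit for arm $i$* if
$$|I|\le R^2\qquad\text{and}\qquad\sum_{t\in I}(g_t(i)-b_t)\ge64Rd.$$

**Lemma A.2 (Earn or collect).** Let $I$ be a unit for arm $i$, and condition on the history before $I$. Suppose $1/(8T)\le\lambda\le\lambda_t(i)$ for all $t\in I$, where (1) is evaluated with the list held at the start of $I$. Let $\pi_{\rm any}$ be the probability of a collection during $I$. Let $\pi_i$ be the probability that there is one and that the first one collects arm $i$. Then
$$\pi_{\rm any}\ge\tfrac14\qquad\text{or}\qquad\pi_i\ge\tfrac14\lambda R.$$

**Lemma A.3 (One cell).** Let $J_1,\dots,J_m$ be disjoint subsets of $[\tau]$, with $m\ge0$. Suppose $J_k$ is a union of at most $s_k$ intervals, where $s_k\ge1$, and lies in an interval of length $L_k$. For any arms $i_1,\dots,i_m$, put $\mathrm{Adv}=\sum_k\sum_{t\in J_k}(g_t(i_k)-b_t)$. Then
$$\mathrm{Gain}\ge\frac{2^{-25}}d\,\mathrm{Adv}-C\Bigg(d^{3/2}\sqrt{(m+1)K\tau}+\sum_{k=1}^m\Big(ds_kR+\frac{d^3L_k}R\Big)\Bigg).$$

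### A.2 Proof of the Theorem

Here $t$ is global time. Fix $u$ and a grouping that attains $\mathcal C(u)$. Define
$$G_j=\mathbb E\sum_{t=1}^T\big(g_t(u_t)-\langle P_t^j,g_t\rangle\big).$$
The label of round $t$ is independent of the state at the start of that round. Hence $\operatorname{Reg}(u)=\sum_{j=0}^\Lambda q_jG_j$. For the same reason, the expected gains of the cells of level $j$ sum to $q_j(G_{j-1}-G_j)$.

**One level.** Fix $j\ge1$ and put $\bar L_k=q_jL_k/d$. This is the expected number of calls to a given cell of level $j$ within the window of group $k$.

If $\bar L_k\ge s_k$, assign group $k$ to the cell whose size $R_k$ lies in $[x_k,2x_k)$, where $x_k=d\sqrt{\bar L_k/s_k}$. This cell exists by (3), and
$$ds_kR_k+d^3\bar L_k/R_k\le3d^2\sqrt{s_k\bar L_k}.\tag{4}$$
Leave the other groups unassigned. The assignment is deterministic.

Condition on all labels and on the randomness of all cells below level $j$. Those cells receive no feedback from higher levels, so the sequence $P_t^{j-1}$ is now deterministic. Apply Lemma A.3 to each cell of level $j$, with its assigned groups restricted to its own calls. Then take expectations and sum over the $d$ cells. We bound the three kinds of terms in turn.

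- Each round of an assigned group goes to that group's cell with probability $q_j/d$, independently of $P_t^{j-1}$. An unassigned group contributes at most $\bar L_k\le\sqrt{s_k\bar L_k}$ to $(q_j/d)G_{j-1}$. The expected advantages therefore sum to at least $(q_j/d)G_{j-1}-\sum_k\sqrt{s_k\bar L_k}$.
- Each cell has $\mathbb E\tau=q_jT/d$. By Jensen and Cauchy–Schwarz, the square-root error terms sum to at most $Cd^{3/2}\sqrt{d(m+d)}\sqrt{Kq_jT/d}\le Cd^2\sqrt{q_jmKT}$.
- The remaining error terms are linear in the local window lengths, so (4) bounds their expectations.

Since $\alpha=2^{-25}/d^2$, we obtain
$$q_jG_j\le(1-\alpha)q_jG_{j-1}+Cd^2\sqrt{q_j}\,\mathcal C(u).$$

**All levels.** We have $q_j\le q_{j-1}/\vartheta$ and $1-\alpha\le\vartheta^2$. Hence
$$q_jG_j^+\le\vartheta\,q_{j-1}G_{j-1}^++Cd^2\sqrt{q_j}\,\mathcal C(u).$$
Also $q_0G_0^+\le q_0T\le1$ and $\sum_{j\ge1}\sqrt{q_j}\le C\alpha^{-1/2}$. Summing the recursion gives
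$$\operatorname{Reg}(u)\le\frac2\alpha\Big(1+Cd^2\alpha^{-1/2}\mathcal C(u)\Big)\le Cd^5\,\mathcal C(u).\qquad∎$$

### A.3 Proof of Lemma A.1

At most one token is added per call, and $\varphi(2R)=1$. Every call therefore starts with $|Y|<2R$, and the trials have total probability $2\eta|Y|\le1/4$.

A collection needs at least $R$ tokens, so collections are at least $R$ calls apart and $R|\mathcal W|\le t$. The $r$-th most recent collection has $R/(t-t'+R)\le1/r$. Therefore
$$\sum_i\lambda_t(i)\le\frac18+\frac{2+\ln T}{8d}\le\frac14.$$

By (2), the conditional expected gain in call $t$ is $\eta\sum_iY_i(g_t(i)-b_t)$. This equals the conditional expected number of births minus deletions in step 1.

Over the whole run, seeds plus births minus deletions equals the number of tokens cleared by collections or left at the end. That number is at least $RW$. Hence
$$\mathrm{Gain}\ge R\,\mathbb EW-\mathbb E\sum_{t,i}\lambda_t(i).$$
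Finally, summing (1) gives, on every path,
$$\sum_{t,i}\lambda_t(i)\le\frac{\sqrt{K\tau}}4+\frac R{8d}\cdot2W(1+\ln T)\le\frac{\sqrt{K\tau}+RW}4.\qquad∎$$

### A.4 Proof of Lemma A.2

We first study one family of tokens in a fixed environment.

**Lemma A.4 (Survival).** Let $\ell\le R^2$ and $2^{-d}\le\lambda\le1/4$. For $t\in[\ell]$, let $a_t,b_t\in[0,1]$ and $\omega_t\in[0,2]$ be deterministic, with $\sum_t\omega_t(a_t-b_t)\ge32Rd$. Consider a Markov chain with $Z_0=0$ that is stopped at $2R$. In step $t$, from state $z<2R$, it moves up by one with probability $\omega_t(\lambda+\eta za_t)$, moves down by one with probability $\omega_t\eta zb_t$, and otherwise stays. Then it reaches $2R$ within $\ell$ steps with probability at least $\min\{1/2,\lambda Rd\}$.

*Proof.* Put $r_t=a_t-b_t$. Define backwards in time
$$\theta_\ell=2^{-d},\qquad\theta_{t-1}=\theta_t(1+x_t),\qquad x_t=\eta\omega_t(r_t-2\theta_t).$$
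If $\theta_t\in(0,1/2]$, then $|x_t|\le4\eta\le1/4$ and $0<\theta_{t-1}\le\theta_t+\theta_t(1-2\theta_t)/8\le1/2$. So all $\theta_t$ lie in $(0,1/2]$.

Let $\Sigma=\sum_{t=1}^\ell\omega_t\theta_t$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$,
$$d\ln2\ge\ln\frac{\theta_0}{\theta_\ell}\ge32\eta Rd-2\eta\Sigma-16\eta^2\ell\ge2d-2\eta\Sigma-\frac1{16}.$$
It follows that $\Sigma\ge d/(2\eta)=8Rd$.

For $\theta\in(0,1/2]$ we have $1-e^{-\theta}\ge\theta-\theta^2/2\ge\theta/2$ and $e^\theta-1\le\theta+\theta^2$. Thus, for $z<2R$,
$$\begin{aligned}\mathbb E[e^{-\theta_tZ_t}\mid Z_{t-1}=z]&=e^{-\theta_tz}\Big(1-\omega_t(\lambda+\eta za_t)(1-e^{-\theta_t})+\omega_t\eta zb_t(e^{\theta_t}-1)\Big)\\&\le\exp\big(-\theta_{t-1}z-\lambda\omega_t\theta_t/2\big).\end{aligned}$$
So the process
$$\mathbb I[Z_t<2R]\,\exp\Big(-\theta_tZ_t+\frac\lambda2\sum_{t'\le t}\omega_{t'}\theta_{t'}\Big)$$
is a supermartingale that starts at $1$. Consequently
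$$\Pr[Z_\ell<2R]\le\exp(2R\,2^{-d}-4\lambda Rd)\le e^{-2\lambda Rd}.$$
The inequality $1-e^{-x}\ge\min\{1,x\}/2$ finishes the proof. ∎

**The coupling.** We now prove Lemma A.2. Until the first collection in $I$, the seeding probabilities are deterministic. Split the seed event of arm $i$ into a *marked* part of probability $\lambda$ and a remainder. Descendants of marked seeds are also marked. All other tokens, including those present at the start of $I$, are *ordinary*.

We construct a process on $I$ without collections, in two passes.

1. Run the ordinary token vector $X$ by itself, freezing it if $|X|$ reaches $2R$. Let $\nu_t\le1/2$ be the conditional probability of an ordinary seed or trial in call $t$, with $\nu_t=0$ after freezing. Put
$$\omega_t=\frac{\mathbb I[\text{no ordinary seed or trial in call }t]}{1-\nu_t}\in[0,2].$$
2. In the calls left free, run the marked count $Z$, with all its event probabilities divided by $1-\nu_t$. Freeze it at $2R$. This is valid because $\lambda+2\eta Z\le1/2$.

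Write $X_t,Z_t$ for the values after the event of call $t$. Take independent uniform variables $U_t$ and define
$$\sigma=\min\{t\in I:U_t\le\varphi(|X_t|+Z_t)\},\qquad\sigma^\circ=\min\{t\in I:U_t\le\varphi(|X_t|)\},$$
with $\min\emptyset=\infty$. Then $\sigma\le\sigma^\circ$.

Nothing is frozen before $\sigma$, and given the joint past each event has the probability prescribed by Algorithm 1. So up to time $\sigma$ the construction has the law of the cell, and $\sigma$ is its first collection. In particular, $\pi_{\rm any}=\Pr[\sigma<\infty]$.

**Marked tokens often cause the collection.** Assume $\pi_{\rm any}<1/4$. The variables $\omega_t-1$ are martingale differences with conditional variance $\nu_t/(1-\nu_t)\le1$. By Chebyshev's inequality, the event
$$F=\Big\{\sum_{t\in I}\omega_t(g_t(i)-b_t)\ge32Rd\Big\}$$
fails with probability at most $R^2/(32Rd)^2\le1/4$. Hence $F\cap\{\sigma^\circ=\infty\}$ has probability at least $1/2$.

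This event is determined by the first pass and the $U_t$. Conditionally on these, and on $F$, Lemma A.4 applies to $Z$. If $Z$ reaches $2R$, then $\sigma<\infty$. Therefore
$$\Pr[\sigma<\sigma^\circ]\ge\tfrac12\min\{\tfrac12,\lambda Rd\}.$$
The left side is at most $\pi_{\rm any}<1/4$, so the minimum is $\lambda Rd$. Thus
$$\Pr[\sigma<\sigma^\circ]\ge\lambda Rd/2.\tag{5}$$

**Causing a collection leads to being collected.** For integers $y,z\ge0$ with $0<y+z\le2R$,
$$\varphi(y+z)-\varphi(y)\le d\,\frac z{y+z}\,\varphi(y+z)+2^{-d}.$$
This is trivial if $y+z<R$. Otherwise it follows from $\varphi(y)\ge(y/2R)^d-2^{-d}$ and Bernoulli's inequality.

A collection at time $t$ picks a marked token with probability $Z_t/(|X_t|+Z_t)$. Hence
$$\Pr[\sigma<\sigma^\circ]=\sum_{t\in I}\mathbb E\Big[\mathbb I[\sigma\ge t]\big(\varphi(|X_t|+Z_t)-\varphi(|X_t|)\big)\Big]\le d\,\pi_i+T2^{-d}.$$
By (3), $T2^{-d}\le\lambda/4$. Combining this with (5) gives $\pi_i\ge\lambda R/4$. ∎

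### A.5 Proof of Lemma A.3

If $m=0$, use Lemma A.1. If $\tau<K$, the claim holds because $|\mathrm{Gain}|$ and $|\mathrm{Adv}|$ are at most $\tau\le\sqrt{K\tau}$. So assume $m\ge1$ and $\tau\ge K$.

**Step 1: units.** Cut $J_k$ into at most $s_k+L_k/R^2$ intervals of length at most $R^2$. Scan each from left to right, and cut off a unit for arm $i_k$ whenever the accumulated advantage reaches $64Rd$. Every unit and every remainder has advantage at most $65Rd$. The total number $M$ of units therefore satisfies
$$MR\ge\frac{\mathrm{Adv}^+}{65d}-\sum_k\Big(s_kR+\frac{L_k}R\Big).\tag{6}$$
The units are deterministic and disjoint. If group $k$ has a unit, then $L_k\ge R$.

**Step 2: stages and packets.** Define
$$\Gamma=32dK\tau,\qquad h_k=\Big\lceil\frac{128d^2L_k}{R^2}+\frac{\sqrt{\Gamma/m}}R\Big\rceil,\qquad w_k=h_kR,\qquad B=\sum_kw_k.$$
Since each $w_k\ge\sqrt{\Gamma/m}$, we have $B\ge\sqrt\Gamma$ and $w_kB\ge\Gamma$.

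Order the units by time and form *stages* of $6B/R$ consecutive units, discarding an incomplete last stage. Within a stage, divide the units of group $k$ into *packets* of $3h_k$ units, leaving fewer than $3h_k$ over. Give each such packet weight $w_k$. At most $3B/R$ units are left over, so the packets of a stage have total weight at least $B$.

Define the *wealth* of the cell as $V=d\sqrt{K\tau}+R|\mathcal W|$. It never decreases, and $V\ge\sqrt\Gamma$ by (3). Fix a stage and condition on the history before it. Let $v$ be the wealth at that time, and put $y=\min\{v,B\}$. Steps 3–5 show that
$$\Pr[\text{the wealth grows by at least }y/448\text{ during the stage}]\ge1/116.\tag{7}$$

**Step 3: independent lists.** Call a unit *easy* if $\pi_{\rm any}\ge1/4$ given the history before it, and *hard* otherwise. An easy unit *succeeds* if it contains a collection. A hard unit of group $k$ succeeds if it contains a collection and the first one collects $i_k$.

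Consider a hard unit in a packet of group $k$, and suppose $z$ earlier hard units of that packet have succeeded. Those successes placed $z$ entries for $i_k$ in $\mathcal W$, each of age at most $L_k$. So throughout the unit, (1) gives
$$\lambda_t(i_k)\ge\frac v{8dK\tau}+\frac{zR}{16dL_k}\ge\frac1{8T}.$$
By Lemma A.2, the unit succeeds with conditional probability at least
$$\gamma_0+\gamma_1z,\qquad\text{where }\gamma_0=\frac{vR}\Gamma,\quad\gamma_1=\frac{R^2}{64dL_k}.\tag{8}$$
A hard unit succeeds with probability below $1/4$. So once $z\ge1/\gamma_1$, the packet has no more hard units.

For each unit in a packet, let $\pi$ be its conditional success probability. Using auxiliary randomness, draw $U$ uniformly from $[0,\pi]$ if the unit succeeds and from $(\pi,1]$ otherwise. Then $U$ is uniform given the past, and the unit succeeds exactly when $U\le\pi$.

Give each packet an easy list and a hard list, and append $U$ to the appropriate one. After the stage, pad all lists with fresh uniform variables. The list that a unit joins is determined before the unit starts, so all entries of all lists are i.i.d. uniform. To see this, fix a threshold $x\in(0,1]$ for each of finitely many list positions. The product of $\mathbb I[U\le x]/x$ over those positions filled so far is a martingale with mean one. This identifies the joint distribution function.

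**Step 4: one packet.** Fix a packet of group $k$, and write $h=h_k$ and $w=w_k$. Run a counter $z$ from $0$ along its hard list, increasing it by one whenever the next entry is at most $\gamma_0+\gamma_1z$. By (8) and induction, after each actual hard unit the counter is at most the number of hard successes in the packet.

Call the packet *good* if both of the following hold:

- the counter reaches $\lceil1/\gamma_1\rceil$ within $2h$ entries;
- at least $h/8$ of the first $h$ entries of the easy list are at most $1/4$.

A good packet has at most $2h$ hard units, hence at least $h$ easy ones. It therefore contains at least $h/8$ collections, which add at least $w/8$ to the wealth. Goodness depends only on the packet's own lists, so different packets are good independently.

The counter leaves $0$ within $h$ entries with probability at least $\min\{1,\gamma_0h\}/2$. After that, the expected number of further entries it needs is at most
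$$\sum_{1\le z<1/\gamma_1}\frac1{\gamma_1z}\le\frac{1+\ln(64dT)}{\gamma_1}\le\frac d{\gamma_1}\le\frac h2.$$
By Markov's inequality, $h$ further entries suffice with probability at least $1/2$.

The count in the second condition lies in $[0,h]$ and has mean $h/4$, so it is at least $h/8$ with probability at least $1/7$. Since $\gamma_0h=vw/\Gamma$,
$$\Pr[\text{the packet is good}]\ge\frac1{28}\min\Big\{1,\frac{vw}\Gamma\Big\}.$$

**Step 5: one stage.** Every packet satisfies
$$\min\{w,y\}\,\min\{1,vw/\Gamma\}\ge yw/B.$$
If $w\le y$, this follows from $w/\Gamma\ge1/B$. If $w>y$, it follows from $v/\Gamma\ge1/B$ and $w\le B$.

Let $\Xi$ be the sum of $\min\{w,y\}$ over the good packets. The packets have total weight at least $B$, so $\mathbb E\Xi\ge y/28$. By independence,
$$\mathbb E\Xi^2\le(\mathbb E\Xi)^2+y\,\mathbb E\Xi\le29(\mathbb E\Xi)^2.$$
The Paley–Zygmund inequality gives $\Pr[\Xi\ge y/56]\ge1/116$. The wealth grows by at least $\Xi/8$, which proves (7).

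**Step 6: all stages.** Let $f(v)=v+B\ln v$. On the event in (7), $f(V)$ grows by at least $B/449$. This comes from the linear term if $v\ge B$, and from the logarithm otherwise. Since $f(V)$ never decreases, its expected growth per stage is at least $\kappa B$, where $\kappa=1/(116\cdot449)$.

Because $RW\le T$, the total growth of $f(V)$ is at most $RW+B\ln(1+T)$. There are $\lfloor MR/(6B)\rfloor$ stages, so
$$R\,\mathbb EW\ge\frac\kappa6MR-dB.$$
Insert this and (6) into Lemma A.1. The coefficient of $\mathrm{Adv}^+/d$ is $\kappa/520\ge2^{-25}$. The error terms have the claimed form because
$$dB\le d\sqrt{32dmK\tau}+\sum_k\Big(\frac{128d^3L_k}R+dR\Big).\qquad∎$$

## B Omitted Proof for Theorem 4.3

We use a standard fact. Let two stochastic bandits differ only in arm $i$, whose laws are $\mu$ and $\mu'$. Let $N_i$ count the pulls of that arm in $\ell$ rounds. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) and Pinsker's inequality give
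$$\frac{\mathbb E'N_i}\ell\le\frac{\mathbb EN_i}\ell+\sqrt{\tfrac12\,\mathrm{KL}(\mu,\mu')\,\mathbb EN_i}.\tag{9}$$

**Lemma B.1.** Let $2\le r\le K$, $s\ge1$ and $1\le B\le T$ be integers with $B-1\le rs/4$. For every learner there are a reward table and a comparator with regret at least $c\min\{T,\sqrt{rBT}\}$. The comparator has at most $B$ segments, uses only arms in $[r]$, and uses each on at most $s$ segments.

*Proof.* Form $B$ blocks of length $\ell=\lfloor T/B\rfloor$, and give zero reward in any remaining rounds. In each block, choose a special arm independently and uniformly from $[r]$. Its rewards are Bernoulli with mean $1/2+\Delta$, where $\Delta=\frac1{12}\min\{1,\sqrt{r/\ell}\}$. All other rewards are Bernoulli with mean $1/2$.

Apply (9) against the instance with no special arm, for which the divergence is at most $4\Delta^2$. Averaging over $[r]$, the learner plays the special arm in an expected fraction at most $1/r+\Delta\sqrt{2\ell/r}\le5/8$ of each block.

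The comparator plays the special arm if that arm was special in fewer than $s$ earlier blocks. Otherwise, and in the remaining rounds, it keeps its previous arm. This respects the segment limits. By Markov's inequality, it plays the special arm of a given block with probability at least $1-(B-1)/(rs)\ge3/4$.

The expected regret is thus at least $B\ell\Delta/8\ge c\min\{T,\sqrt{rBT}\}$. Some realization of the table and the comparator attains this. ∎

Apply the lemma with $r=K$, $s=1$ and $B=\lceil n/4\rceil$. The comparator lies in $\mathcal U(\mathbf s)$, and the bound is $c\min\{T,\sqrt{nKT}\}$.

For each $2\le r\le n$, apply it with $s=s_r$ and $B=\min\{T,\lceil rs_r/4\rceil\}$. The comparator again lies in $\mathcal U(\mathbf s)$, and the bound is $c\min\{T,r\sqrt{s_rT}\}$.

Since $\sum_{r=2}^n\sqrt{s_r}\le(\ln n)\max_{r\ge2}r\sqrt{s_r}$ for $n\ge2$, the largest of these bounds proves the theorem. ∎

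## C Omitted Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $\mathcal K=\{i\ge2:p_iH\ge1\}$. Form $u'$ from $u$ by replacing every arm outside $\mathcal K$ with arm 1. This loses at most $N\sum_{i\ge2,\,i\notin\mathcal K}p_iH$ in reward.

Group the segments of $u'$ by arm. An arm $i\in\mathcal K$ has at most $Np_i$ segments, and arm 1 has at most $1+\sum_{i\in\mathcal K}Np_i$. Hence
$$\mathcal C(u')\le2\sqrt{nKNH}+2N\sum_{i\in\mathcal K}\sqrt{p_iH}.$$
Theorem 4.1 gives the first bound.

This argument does not use that arm 1 is the most frequent. We can therefore apply it to each run between restarts, keeping the global labels of the arms. If the last run has fewer than $K$ rounds, any play satisfies the bound on that run.

Each run has at most $K^2H^2$ rounds, so the logarithmic factor is $O(\log^5(KH))$. Since $\psi$ is concave, the histogram terms of the runs sum to at most $N\Phi_H(p)$. The square-root term of a full run is at most $K^2H$, which is its number of tasks. That of the last run is at most $\sqrt{nKNH}$. Summing over the runs gives the second bound. ∎

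### C.2 Proof of Theorem 5.2

Put $\Delta_i=1/(4\max\{1,\sqrt{p_iH}\})$. In task $\mathcal M_a$, arm $a$ has mean $1/2$ and each other arm $i$ has mean $1/2-\Delta_i$. For $i\ne a$, task $\mathcal M_{a,i}$ is the same except that arm $i$ has mean $1/2+\Delta_i$.

Draw $i$ and $a$ independently from $p$, and toss a fair coin. If it shows heads and $a\ne i$, use $\mathcal M_{a,i}$. Otherwise use $\mathcal M_i$. The best arm is $i$, so it has law $p$. Task $\mathcal M_a$ has probability at least $p_a/2$, and task $\mathcal M_{a,i}$ has probability $p_ap_i/2$.

Condition on the earlier tasks. The expected regret on the current task is at least
$$\sum_a\frac{p_a}2\sum_{i\ne a}\Delta_i\Big(\mathbb E_aN_i+p_i\,(H-\mathbb E_{a,i}N_i)\Big).$$
We claim that each term of the inner sum is at least $\psi(p_iH)/16$.

- If $\mathbb E_aN_i\ge1/(64\Delta_i^2)$, its first part is at least $1/(64\Delta_i)\ge\psi(p_iH)/16$.
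- Otherwise $\mathbb E_aN_i\le H/4$. The divergence between the two laws of arm $i$ is at most $16\Delta_i^2$, so (9) gives $\mathbb E_{a,i}N_i/H\le1/4+\sqrt{1/8}\le3/4$. The second part is then at least $p_iH\Delta_i/4=\psi(p_iH)/16$.

The regret is therefore at least $\frac1{32}\sum_i(1-p_i)\psi(p_iH)$. Since $p_i\le1/2$ for $i\ge2$, this is at least $\Phi_H(p)/64$. ∎

### C.3 Proof of Proposition 5.3

Let $\beta<1$. For $i\ge2$ we have $p_i\le1/2$, so
$$p_i^\beta-p_i\ge p_i^\beta\big(1-2^{-(1-\beta)}\big)\ge\frac{1-\beta}2\,p_i^\beta.$$
As $p_1^\beta\ge p_1$, this gives $\mathcal E_\beta(p)\ge\frac12\sum_{i\ge2}p_i^\beta$. By Cauchy–Schwarz and Jensen,
$$\Big(\sum_{i\ge2}\sqrt{p_i}\Big)^2\le\sum_{i\ge2}p_i^\beta\cdot\sum_{i\ge2}p_i^{1-\beta}\le2\mathcal E_\beta(p)K^\beta.$$
This proves the inequality. For $p=(1-1/K,1/K,0,\dots,0)$, we have $\Phi_H(p)\le\sqrt{H/K}$ and $2\mathcal E_\beta(p)K^\beta\ge1$. The case $\beta=1$ follows by continuity. ∎
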